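# IDENTIFICATION AND ESTIMATION OF SINGLE INDEX MODELS FROM A HERMITE SIEVE OF FIXED ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single index model can be approximated by a Gaussian-weighted linear regression on Hermite products of the regressors. This paper asks when such a regression of fixed order already determines the index exactly, although the link is unknown and only square integrable. We show that it does whenever the regressors have a holonomic density, a class that contains all finite normal mixtures. There is then an order, depending only on the design, at which every index is identified for generic links, meaning all links that satisfy one polynomial nondegeneracy condition. For independent regressors with densities, holonomy is also necessary: a single logistic regressor rules out identification at every order, for every link and every index. Under holonomy and in fixed dimension, a minimum distance estimator with sufficiently large fixed orders is root-$n$ consistent and asymptotically normal for almost every index and generic links. It uses neither smoothing nor an estimate of the design density.

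## 1. INTRODUCTION

The single index model combines a linear index with an unknown link function. The index is usually estimated together with a nonparametric component, which may be the link (Ichimura, 1993) or the density of the regressors (Ruud, 1986; Powell, Stock, and Stoker, 1989). Dong, Gao, and Peng (2015) and Dong and Tu (2024) instead expand the link in Hermite polynomials. This turns the model into a linear regression on all Hermite products of degree less than $k$, and the index is recovered from the regression coefficients. Dong and Tu (2024) add a Gaussian weight to accommodate unbounded regressors.

Their theory requires the truncation error to be $o(n^{-1/2})$ or smaller, so the link must be smooth and, unless it is a polynomial, $k$ must diverge. Their application, however, uses $k=3$, and they report that $k$ has little effect on selection in their simulations. This suggests a question. *For which distributions of the regressors does a sieve regression of fixed order determine the index exactly, however large the truncation error is?*

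The answer is classical for a linear fit. The slope is proportional to the index when the regressors are normal (Brillinger, 1983), or have a linear conditional mean given the index (Ruud, 1983; Chung and Goldberger, 1984; Li and Duan, 1989). Requiring this in every direction forces elliptical symmetry (Eaton, 1986). Symmetry remains the working assumption in high-dimensional extensions such as Eftekhari, Banerjee, and Ritov (2021). Other methods of fixed dimension specify the conditional mean of the regressors (Li and Dong, 2009) or their score (Stoker, 1986; Yang et al., 2017). We know of no corresponding characterization for polynomial fits of higher order.

This paper shows that, at higher orders, a differential equation for the design density can take the place of symmetry. It makes four contributions.

First, for any design with a density, we give a necessary and sufficient condition for a given order to be informative about the index. When the condition fails, almost every direction is compatible with every coefficient vector.

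Second, we prove point identification for all holonomic designs. One order, determined by the design, serves every index and generic links. Unlike the elliptical class, the holonomic class is dense in total variation among designs with a density.

Third, for independent regressors we prove the converse, so that identification at a finite order is possible if and only if every marginal density is holonomic. The order can then be chosen from the pairs of marginals alone. If the supports are intervals and at least three regressors are relevant, every nonconstant link is covered at some finite order.

Fourth, we give an estimator that fits a polynomial link of fixed degree with polynomial instruments of fixed degree. In fixed dimension, it is root-$n$ consistent and asymptotically normal for holonomic designs, almost every index and generic links. The rate is familiar. The new point is that a fixed list of polynomial moments delivers it.

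Three of our tools have precedents. Removing an infinite-dimensional nuisance through moments orthogonal to its range is the idea of functional differencing (Bonhomme, 2012). Differential equations with polynomial coefficients generate moment identities in Stein's method (Azmoodeh, Gasbarra, and Gaunt, 2023) and in moment inversion (Batenkov, 2009). Belkin and Sinha (2015) use Hilbert's basis theorem to reduce the identification of parametric families to finitely many moments. With an unknown link such a reduction can fail, as our converse shows.

Section 2 defines the identified set and the estimator. Sections 3 and 4 present the identification and asymptotic results. Section 5 gives examples, including explicit orders for normal mixtures, and Section 6 concludes. Proofs are in the Appendix.

*Notation.* $\|\cdot\|$ is the Euclidean norm. An algebraic set is the real zero set of finitely many polynomials, and a constructible set is a finite Boolean combination of algebraic sets. A proper algebraic subset of a Euclidean space is Lebesgue null. The formal adjoint of a differential operator $L$ is $L^*$.

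## 2. METHODOLOGY

### 2.1. The Model and the Sieve Regression

The model is

$$y=g(x'\theta_0)+\epsilon,\qquad E(\epsilon\mid x)=0,\tag{2.1}$$

where $x\in\mathbb R^d$ has density $f_X$, $\|\theta_0\|=1$ and $\theta_{01}>0$. Put $w(x)=\exp(-\|x\|^2/2)$ and $f=wf_X$. Then $\int e^{c\|x\|}f<\infty$ for every $c$, whatever the tails of $x$.

Let $h_0,h_1,\dots$ be the normalized Hermite polynomials. Let $Z_k(x)$ stack the $K$ products $\prod_jh_{p_j}(x_j)$ with $\sum_jp_j<k$, which form a basis of the polynomials of degree less than $k$. For $\psi\in L^2(f)$, define

$$b_k(\psi)=\int Z_k\,\psi f,\qquad b_k=E[w(x)Z_k(x)y].\tag{2.2}$$

The population coefficient of the weighted sieve regression is $\beta_k=E[wZ_kZ_k']^{-1}b_k$. Given the design, $\beta_k$ and $b_k$ determine each other.

### 2.2. The Identified Set

The moment vectors that a direction $\vartheta$ can produce form the linear space

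$$\mathcal M_k(\vartheta)=\{b_k(\psi):\ \psi(x)=G(x'\vartheta)\in L^2(f)\}\subset\mathbb R^K.$$

The directions compatible with the sieve regression are therefore

$$\mathcal I_k=\{\vartheta\ne0:\ b_k\in\mathcal M_k(\vartheta)\}.\tag{2.3}$$

These cones decrease with $k$ and contain $\theta_0$.

**DEFINITION 2.1.** *Order $k$ identifies $\theta_0$ if $\mathcal I_k$ contains only multiples of $\theta_0$. Given $k$ and $\theta_0$, a property holds for generic links if there is a polynomial $\Delta$, not identically zero on $\mathcal M_k(\theta_0)$, such that the property holds whenever $\Delta(b_k)\neq0$.*

The map from links to $b_k$ is continuous, linear and onto $\mathcal M_k(\theta_0)$. Hence the links with $\Delta(b_k)\ne0$ form an open dense subset of all square integrable links, and no smoothness is involved. Some restriction is unavoidable at a fixed order, since there are nonconstant links with $b_k=0$. In Brillinger's theorem the restriction is that the slope be nonzero.

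### 2.3. Recovery of the Index Vector

Fix a second order $\ell$, and let $\Phi(u)=(h_0(u),\dots,h_{\ell-1}(u))'$ and

$$\Gamma(\vartheta)=E[w(x)Z_k(x)\Phi(x'\vartheta)'].$$

Let $\widehat b$ and $\widehat\Gamma(\vartheta)$ be the sample averages corresponding to $b_k$ and $\Gamma(\vartheta)$. With $\Theta=\{\vartheta:\|\vartheta\|=1,\ \vartheta_1\ge0\}$, define

$$(\widehat\theta,\widehat c)\in\operatorname*{argmin}_{\vartheta\in\Theta,\ c\in\mathbb R^\ell}\ \|\widehat b-\widehat\Gamma(\vartheta)c\|^2+\lambda_n\|c\|^2.\tag{2.4}$$

Neither $k$ nor $\ell$ grows with $n$. The fitted polynomial $\Phi'\widehat c$ need not approach $g$, because its only role is to reproduce $b_k$. The small ridge term allows $\Gamma$ to have deficient and unknown rank.

## 3. IDENTIFICATION THEORY

### 3.1. Assumptions

**Assumption 3.1.** Model (2.1) holds with $d\ge2$, $x$ has a Lebesgue density, and $E[w(x)y^2]<\infty$.

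**DEFINITION 3.1.** *A function on $\mathbb R^d$ is holonomic if it is smooth outside a proper algebraic set and its partial derivatives of all orders span a finite-dimensional space over the field of rational functions. Functions equal almost everywhere are identified.*

**Assumption 3.2.** The density $f_X$ is holonomic.

This is a piecewise version of D-finiteness (Lipshitz, 1989). On the line, it says that the density solves a nontrivial linear differential equation with polynomial coefficients outside finitely many points.

Exponentials of polynomials, real powers of absolute values of polynomials, and indicators of semialgebraic sets are holonomic. So are sums and products of holonomic functions, by the product rule. Assumption 3.2 thus covers normal, Student, gamma, Laplace, Dirichlet and histogram densities, their finite mixtures, and their truncations to semialgebraic sets. It also follows that $f$ is holonomic if and only if $f_X$ is.

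The logistic density is not holonomic. It has infinitely many complex poles, whereas a solution of such an equation can be singular only at zeros of the leading coefficient.

**Assumption 3.3.** The regressors $x_1,\dots,x_d$ are independent.

### 3.2. General Designs

The first result concerns equations of the form

$$\sum_{|\alpha|=N}\partial^\alpha(q_\alpha f)=0\quad\text{in the sense of distributions},\tag{3.1}$$

where $N\ge1$ and the $q_\alpha$ are polynomials of degree less than $k$, not all zero.

**THEOREM 3.1.** *Let Assumption 3.1 hold and fix $k$.*

1. *If $f$ satisfies no equation (3.1), then $\mathcal M_k(\vartheta)=\mathbb R^K$ for almost every $\vartheta$. Thus $\mathcal I_k$ contains almost every direction, for every link and every index.*
2. *If $f$ satisfies such an equation, then for almost every $\theta_0$ and generic links, $\mathcal I_k$ lies in a proper algebraic set.*

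Point identification needs more. Its key step is that a polynomial of low degree cannot be imitated by any link in a wrong direction.

**PROPOSITION 3.1.** *Under Assumptions 3.1 and 3.2, there is an integer $k_0$, depending only on $f_X$, with the following property. If $k\ge k_0$, $\vartheta\ne0$, and $\psi$ is a polynomial of degree at most $d$ with $b_k(\psi)\in\mathcal M_k(\vartheta)$, then $\psi$ is a function of $x'\vartheta$.*

**THEOREM 3.2.** *Let Assumptions 3.1 and 3.2 hold. For every $k\ge k_0$ and every $\theta_0$, order $k$ identifies $\theta_0$ for generic links.*

The mechanism is as follows. Along any direction orthogonal to $\vartheta$, a holonomic density solves an ordinary differential equation $Lf=0$ with polynomial coefficients. Integration by parts shows that, for every polynomial $p$, the polynomial $L^*p$ is orthogonal to all functions of $x'\vartheta$. Each such polynomial of degree less than $k$ gives an exact restriction on $\beta_k$ that does not involve the link.

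### 3.3. Independent Regressors

Holonomy is not necessary under dependence, since $k=2$ works for every spherical design. Under independence it is necessary.

**THEOREM 3.3.** *Let Assumptions 3.1 and 3.3 hold.*

1. *Suppose that every marginal density is holonomic. Let $k_1$ be the largest of the orders $k_0$ of the bivariate designs $(x_i,x_j)$. For every $k\ge k_1$ and every $\theta_0$, order $k$ identifies $\theta_0$ for generic links.*
2. *Suppose that the regressors in a nonempty set $A$ have densities that are not holonomic. Then no order identifies $\theta_0$, whatever $g$ and $\theta_0$ are. Moreover, for every $k$, $\mathcal I_k$ contains $(\zeta,\theta_{0,A^c})$ for all $\zeta\in\mathbb R^{|A|}$ outside a proper algebraic set.*

If the marginals come from a fixed finite list, $k_1$ is bounded independently of $d$. In part 2, take $A$ to consist of one logistic regressor. All but finitely many values of its coefficient are then compatible with $\beta_k$, so even its sign relative to the other coefficients is lost. The rival links change with $k$, so this does not contradict the consistency of growing sieves over smoothness classes.

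The next result removes the restriction to generic links, at the price of an order that depends on the link.

**THEOREM 3.4.** *Let Assumptions 3.1 and 3.3 hold. Suppose that each marginal density is holonomic, positive almost everywhere on an interval and zero outside it. If $\theta_0$ has at least three nonzero entries and $g(x'\theta_0)$ is not almost surely constant, then some finite order identifies $\theta_0$.*

Section 5.3 shows that this conclusion can fail with one relevant regressor, and that it can fail for dependent holonomic designs. The case of exactly two relevant regressors is not settled here.

## 4. ASYMPTOTIC THEORY

By Lemma A.2, there is a finite $\ell_0(k)$ such that the columns of $\Gamma(\vartheta)$ span $\mathcal M_k(\vartheta)$ for every $\vartheta$ once $\ell\ge\ell_0(k)$.

**Assumption 4.1.** The observations are independent and identically distributed. The integers $d$, $k\ge k_0$ and $\ell\ge\ell_0(k)$ are fixed, $n\lambda_n\to\infty$, and $n\lambda_n^2\to0$.

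Call $\theta_0$ *regular* if $\dim\mathcal M_k(\theta_0)=\max_\vartheta\dim\mathcal M_k(\vartheta)$. The other directions form a proper algebraic cone, so almost every unit vector is regular.

Let $c^*$ be the minimum norm solution of $\Gamma(\theta_0)c=b_k$, and let $g^*=\Phi'c^*$, with derivative $\dot g^*$. Let the columns of $U$ be an orthonormal basis of $\theta_0^\perp$, and let $P$ be the orthogonal projector onto $\mathcal M_k(\theta_0)^\perp$. Define

$$J=E[wZ_k\,\dot g^*(x'\theta_0)\,x']\,U,\qquad\Psi=E[w^2Z_kZ_k'\{y-g^*(x'\theta_0)\}^2].$$

**THEOREM 4.1.** *Let Assumptions 3.1, 3.2 and 4.1 hold.*

1. *If order $k$ identifies $\theta_0$, then $\widehat\theta\to\theta_0$ in probability. In particular, this holds for every $\theta_0$ and generic links.*
2. *If $\theta_0$ is regular, then for generic links $J'PJ$ is nonsingular and*

$$\sqrt n(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,\ U(J'PJ)^{-1}J'P\Psi PJ(J'PJ)^{-1}U'\big).$$

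The link may be discontinuous, the errors may be heteroskedastic, and the regressors need not have any moments. Knowledge of the design is used only to choose $k$ and $\ell$ large enough. We claim no rate at irregular directions, which may include sparse ones.

## 5. EXAMPLES

### 5.1. Exponential Regressors

Let $d=2$ and let $x_1,x_2$ be independent standard exponential variables. With $D=\theta_{02}\partial_1-\theta_{01}\partial_2$, the function $D(x_1x_2f)/f$ is a cubic polynomial orthogonal to all functions of $x'\theta_0$. Therefore

$$\frac{\theta_{02}}{\theta_{01}}=\frac{E[wy\,x_1(1-x_2-x_2^2)]}{E[wy\,x_2(1-x_1-x_1^2)]}$$

whenever the denominator is nonzero, and $k=4$ suffices. Here the equation for $f$ has first order, and the formula is a ratio of weighted average derivatives in the sense of Newey and Stoker (1993). Mixtures generally require equations of higher order.

### 5.2. Normal Mixtures

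The proof of Proposition 3.1 does not compute $k_0$. For normal mixtures, explicit orders are available.

**PROPOSITION 5.1.** *If $f_X$ is a mixture of at most $m$ nonsingular normal densities, one may take*

$$k_0=md+\tfrac12m(m+1)(m+2),\qquad\ell_0(k)=m(k-1)+\tfrac12m(m+1).$$

These bounds are conservative, but they do not depend on the weights, means or covariances of the components. The estimator does not fit the mixture.

### 5.3. A Link That Is Exceptional at Every Order

Let $x\sim\frac12\mathcal N(\theta_0,I)+\frac12\mathcal N(-\theta_0,I)$ and $g(u)=1/(1+e^{-2u})$, as in normal discriminant analysis. Write $f=f_++f_-$ for the two weighted components, so that $g(x'\theta_0)f=f_+$.

Suppose that $\vartheta'\theta_0\ne0$ and that a polynomial $q$ is orthogonal to all functions of $x'\vartheta$. Then, for some polynomials $p_\pm$ arising from $f_\pm$,

$$0=\int qe^{tx'\vartheta}f=e^{t^2\|\vartheta\|^2/4}\big\{p_+(t)e^{t\vartheta'\theta_0/2}+p_-(t)e^{-t\vartheta'\theta_0/2}\big\}.$$

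This forces $p_+=0$, and hence $\int qf_+=0$. By Lemma A.2, $\vartheta\in\mathcal I_k$ for every $k$. Exceptional links therefore cannot be removed from Theorem 3.2 by raising the order. When $\theta_0$ is the first coordinate vector, the regressors in this example are independent.

## 6. CONCLUSION

For holonomic designs and generic links, a sufficiently large fixed sieve order determines the index exactly. In fixed dimension it also supports root-$n$ inference at almost every index. For independent regressors with densities, no other designs allow identification at a fixed order.

Open questions include the smallest sufficient order, the rate at irregular directions, and the case of two relevant regressors in Theorem 3.4.

## APPENDIX

Part A gives auxiliary lemmas, Part B constructs the moment restrictions, and Part C proves the main results. We use the following facts about semialgebraic dimension (Bochnak, Coste, and Roy, 1998, Sections 2.8 and 9.3):

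- Dimension does not increase under projection and is preserved by Zariski closure.
- A family with base of dimension $a$ and fibers of dimension at most $b$ has dimension at most $a+b$.
- A proper algebraic subset of an irreducible algebraic set has smaller dimension.

### A. Auxiliary Lemmas

**LEMMA A.1.** *Let $\psi\in L^2(f)$ and let $L$ be a linear differential operator with polynomial coefficients. The following are equivalent: (a) $L(\psi f)=0$ as a distribution; (b) $\int\psi f\,L^*e^{\omega'x}=0$ for all $\omega\in\mathbb R^d$; (c) $\int\psi f\,L^*p=0$ for all polynomials $p$.*

**Proof.** By the Cauchy–Schwarz inequality, $\psi f$ has all exponential moments. The integral in (b) is therefore entire in $\omega$. Its restriction to $i\mathbb R^d$ is the Fourier transform of the tempered distribution $L(\psi f)$, and its Taylor coefficients are $\int\psi fL^*x^\alpha/\alpha!$. ∎

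Define

$$v_i(\vartheta)=\int Z_k\,(x'\vartheta)^if,\qquad\mathcal N_k(\vartheta)=\Big\{q:\ \deg q<k,\ \int qe^{tx'\vartheta}f=0\text{ for all }t\Big\}.$$

**LEMMA A.2.** *There is a finite $\ell_0=\ell_0(k)$ such that $v_0(\vartheta),\dots,v_{\ell_0-1}(\vartheta)$ span $\mathcal M_k(\vartheta)$ for every $\vartheta$. The set $\{(\vartheta,b):b\in\mathcal M_k(\vartheta)\}$ is constructible. Moreover, $b_k(\psi)\in\mathcal M_k(\vartheta)$ if and only if $\int q\psi f=0$ for all $q\in\mathcal N_k(\vartheta)$.*

**Proof.** A square integrable function of $x'\vartheta$ that is orthogonal to all powers has zero Laplace transform, and so vanishes. Polynomials are thus dense among such functions, and the $v_i(\vartheta)$, $i\geq 0$, span $\mathcal M_k(\vartheta)$.

Each $v_i$ is a vector of polynomials in $\vartheta$. By Hilbert's basis theorem, finitely many of them generate the submodule of $\mathbb R[\vartheta]^K$ generated by all of them. This gives $\ell_0$. Membership in $\mathcal M_k(\vartheta)$ is then equality of the ranks of two polynomial matrices, which is a constructible condition.

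Finally, $T'Z_k\in\mathcal N_k(\vartheta)$ if and only if $T$ is orthogonal to every $v_i(\vartheta)$. This proves the last claim. ∎

**LEMMA A.3.** *If $C_1\supset C_2\supset\cdots$ are constructible subsets of a Euclidean space with empty intersection, then some $C_k$ is empty.*

**Proof.** Suppose not. The Zariski closures decrease, so they stabilize at a nonempty set $Y$. Let $Y_0$ be an irreducible component of $Y$, of dimension $r$.

For large $k$, write $C_k$ as a finite union of sets $F\cap O$, with $F$ Zariski closed and $O$ Zariski open. The closure of one of them contains $Y_0$, so $Y_0\subset F$. This set also meets $Y_0$, because otherwise it would lie in the other components of $Y$. Thus $Y_0\setminus C_k$ lies in the proper algebraic subset $Y_0\setminus O$.

Countably many algebraic sets of dimension below $r$ cannot cover $Y_0$, which has positive $r$-dimensional Hausdorff measure. Hence $\bigcap_kC_k\ne\emptyset$, a contradiction. ∎

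**LEMMA A.4.** *Let $\{E_s:s\in S\}$ be a semialgebraic family of subspaces of a Euclidean space $M$, each of codimension at least $d$, with $\dim S<d$. Then some nonzero polynomial on $M$ vanishes on every $E_s$.*

**Proof.** The set $\{(s,b):b\in E_s\}$ has dimension less than $\dim M$. So does the Zariski closure of its projection to $M$. ∎

**LEMMA A.5.** *Let $F(t)=\sum_{l=1}^mp_l(t)e^{q_l(t)}$, where $p_l$ and $q_l$ are polynomials of degrees at most $s$ and $2$. If $F\not\equiv0$, its order of vanishing at zero is less than $ms+m(m+1)/2$.*

**Proof.** Merge terms whose exponents differ by a constant and delete zero terms, which can only reduce $m$. Exponentials of polynomials that are distinct modulo constants are linearly independent over the polynomials. The Wronskian of the terms is therefore $W(t)\exp\sum_lq_l(t)$, where $W\not\equiv0$ and $\deg W\le ms+m(m-1)/2$.

Replacing the first term by $F$ leaves the Wronskian unchanged. If $F$ vanishes to order $\nu$, it follows that $\nu-(m-1)\le\deg W$. ∎

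### B. Moment Restrictions That Do Not Involve the Link

For $e\ne0$, put $D=e'\nabla$. An *$e$-operator of order $r$* is an operator $L=\sum_{s=0}^ra_s(x)D^s$ with polynomial coefficients and $a_r\not\equiv0$.

**LEMMA B.1.** *If $f$ is holonomic, there is an $e$-operator $L$ of some order $r\ge1$ such that $Lf=0$ as a distribution, and no $e$-operator of smaller order annihilates $f$ almost everywhere.*

**Proof.** Let $f$ be smooth outside the zero set of a nonzero polynomial $\delta$. The functions $f,Df,D^2f,\dots$ are linearly dependent over the rational functions. Hence there is an $e$-operator $L_0$ of minimal order $r$ with $L_0f=0$ almost everywhere. By continuity, this holds wherever $\delta\ne0$. Since $f\not\equiv0$, we have $r\ge1$.

The distribution $L_0f$ has order at most $r$ and is supported in $\{\delta=0\}$. A distribution of order $r$ annihilates any test function whose derivatives up to order $r$ vanish on its support (Hörmander, 1990, Theorem 2.3.3). Thus $L=\delta^{r+1}L_0$ has the required properties. ∎

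**LEMMA B.2.** *Let $e'\vartheta=0$, and let $L$ be an $e$-operator with $Lf=0$ as a distribution. For every polynomial $p$, $L^*p\in\mathcal N_k(\vartheta)$ whenever $k>\deg L^*p$. If $b_k(\psi)\in\mathcal M_k(\vartheta)$ for every $k$, then $L(\psi f)=0$ as a distribution.*

**Proof.** Since $D(x'\vartheta)=0$, we have $(x'\vartheta)^iL^*p=L^*\{(x'\vartheta)^ip\}$. This integrates to zero against $f$ by Lemma A.1, which proves the first claim. Under the second hypothesis, Lemma A.2 gives $\int\psi fL^*p=0$ for all $p$, and Lemma A.1 applies again. ∎

### C. Proofs of the Main Results

**Proof of Theorem 3.1.** (1) Let $V(\vartheta)$ have columns $v_i(\vartheta)$, $i<\ell_0$. If some $K\times K$ minor is not identically zero, the conclusion holds.

Otherwise there is a nonzero polynomial vector $T$ with $T(\vartheta)'v_i(\vartheta)\equiv0$ for all $i$. Each $v_i$ is homogeneous, so we may take $T$ homogeneous, say of degree $N$. Write $T(\vartheta)'Z_k=\sum_{|\alpha|=N}\vartheta^\alpha q_\alpha$. Summing the exponential series gives

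$$\int\sum_{|\alpha|=N}\omega^\alpha q_\alpha(x)e^{\omega'x}f(x)\,dx=0\quad\text{for all }\omega.\tag{C.1}$$

By Lemma A.1, this is equivalent to (3.1). The case $N=0$ cannot occur, since a nonzero polynomial is nonzero almost everywhere. This contradicts the hypothesis.

(2) Put $\omega=t\vartheta$ in (C.1) to obtain $\sum_\alpha\vartheta^\alpha q_\alpha\in\mathcal N_k(\vartheta)$. Thus every $\vartheta\in\mathcal I_k$ solves $\sum_\alpha\vartheta^\alpha E[wyq_\alpha]=0$.

Choose $q_\alpha\neq0$. Its Laplace transform against $f$ is not identically zero, so $\int q_\alpha(x'\theta)^if$ is a nonzero homogeneous polynomial in $\theta$ for some $i$. For $\theta_0$ outside its zero set, $E[wyq_\alpha]$ is a nonzero linear function of $b_k\in\mathcal M_k(\theta_0)$. Take this function as $\Delta$. ∎

**Proof of Proposition 3.1.** Let $C_k$ be the set of pairs $(\vartheta,\psi)$ such that $\vartheta\ne0$, $\deg\psi\le d$, $b_k(\psi)\in\mathcal M_k(\vartheta)$, and $\psi$ is not a function of $x'\vartheta$. The last condition says that $\vartheta_i\partial_j\psi\ne\vartheta_j\partial_i\psi$ for some $i,j$. The sets $C_k$ are therefore constructible and decreasing. By Lemma A.3, it suffices to show that their intersection is empty.

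Suppose that $(\vartheta,\psi)$ belongs to all of them. Choose $e\perp\vartheta$ with $D\psi\not\equiv0$, and take $L$ from Lemma B.1. By Lemma B.2, $L(\psi f)=0$. Hence the commutator

$$\chi\longmapsto L(\psi\chi)-\psi L\chi$$

annihilates $f$. It is an $e$-operator of order $r-1$, with leading coefficient $ra_rD\psi\not\equiv0$. This contradicts the minimality of $r$. ∎

**Proof of Theorem 3.2.** Let $M=\mathcal M_k(\theta_0)$ and $\mathcal U=\operatorname{span}\{u,u^2,\dots,u^d\}$. Let $\vartheta\ne\pm\theta_0$ be a unit vector. For nonzero $G\in\mathcal U$, the polynomial $G(x'\theta_0)$ is not a function of $x'\vartheta$. By Proposition 3.1, its moment vector lies in $M$ but not in $\mathcal M_k(\vartheta)$.

Thus $M\cap\mathcal M_k(\vartheta)$ has codimension at least $d$ in $M$. These $\vartheta$ form a set of dimension $d-1$, so Lemma A.4 supplies a nonzero polynomial $\Delta$ that vanishes on all the intersections. If $\Delta(b_k)\ne0$, no such $\vartheta$ belongs to $\mathcal I_k$. ∎

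**Proof of Theorem 3.3.** Write $f=\prod_jf_j$, where $f_j$ is the weighted marginal density.

(1) For $j\ge2$, let $\pi_j$ select the entries of a moment vector that involve only $(x_1,x_j)$. Integrating out the other regressors replaces a polynomial link $G$ by

$$\bar G(u)=\int G\Big(u+\sum_{l\ne1,j}\vartheta_lx_l\Big)\prod_{l\ne1,j}f_l(x_l)\,dx_l.$$

This linear map preserves degrees, so it is a bijection of the polynomials. Hence $\pi_j$ maps $\mathcal M_k(\vartheta)$ onto the bivariate moment space of $(\vartheta_1,\vartheta_j)$.

Let $\Delta_j$ be given by Theorem 3.2 for the bivariate design and the direction $(\theta_{01},\theta_{0j})$. Then $\Delta=\prod_j\Delta_j\circ\pi_j$ is not identically zero on $\mathcal M_k(\theta_0)$. If $\Delta(b_k)\ne0$ and $\vartheta\in\mathcal I_k$, each $(\vartheta_1,\vartheta_j)$ is a multiple, possibly zero, of $(\theta_{01},\theta_{0j})$. Therefore $\vartheta=(\vartheta_1/\theta_{01})\theta_0$.

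(2) For $j\in A$, let $\varphi_j(\omega)=\int e^{\omega u}f_j(u)\,du$. The functions $\omega^a\varphi_j^{(c)}(\omega)$, $a,c\ge0$, are linearly independent. Indeed, by Lemma A.1 a linear relation would give a nontrivial differential equation with polynomial coefficients for $f_j$. Distributional solutions are classical away from the zeros of the leading coefficient, so $f_j$ would be holonomic. It follows that, with $\varphi_A(\omega)=\prod_{j\in A}\varphi_j(\omega_j)$, the functions $\omega^\alpha\partial^\gamma\varphi_A(\omega)$ are linearly independent.

Fix $\eta\in\mathbb R^{|A^c|}$, and let $\psi\in L^2(f)$ be any function of $(x_A,\eta'x_{A^c})$. Let $V(\zeta)$ have columns $v_i(\zeta,\eta)$, $i<\ell_0$. Take any polynomial vector $T(\zeta)$ with $T'V\equiv0$, and write

$$T(\zeta)'Z_k(x)=\sum_{\alpha,\gamma}\zeta^\alpha x_A^\gamma\,T_{\alpha\gamma}(x_{A^c}).$$

This polynomial belongs to $\mathcal N_k(\zeta,\eta)$ for every $\zeta$. For $t\ne0$, put $\zeta=\omega/t$ to obtain

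$$\sum_{\alpha,\gamma}\omega^\alpha\partial^\gamma\varphi_A(\omega)\;t^{-|\alpha|}\int T_{\alpha\gamma}\,e^{t\eta'x_{A^c}}f_{A^c}=0\quad\text{for all }\omega.$$

By linear independence, every integral vanishes. Thus each $T_{\alpha\gamma}$ is orthogonal to all square integrable functions of $\eta'x_{A^c}$. (If $A^c$ is empty, each $T_{\alpha\gamma}$ is zero.) Fubini's theorem gives $T(\zeta)'b_k(\psi)\equiv0$.

Such vectors $T$ span the left kernel of $V$ over the field $\mathbb R(\zeta)$. Hence $b_k(\psi)=V(\zeta)c(\zeta)$ for a vector $c$ of rational functions. So $b_k(\psi)\in\mathcal M_k(\zeta,\eta)$ wherever the denominators of $c$ do not vanish.

Taking $\eta=\theta_{0,A^c}$ and $\psi=g(x'\theta_0)$ proves the second assertion. For the first, apply the argument to a single $j\in A$. Use $\eta=\theta_{0,-j}$ if this vector is nonzero, and any $\eta\ne0$ otherwise. In either case $g(x'\theta_0)$ is a function of $(x_j,\eta'x_{-j})$, and $\mathcal I_k$ contains infinitely many distinct directions. ∎

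**Proof of Theorem 3.4.** The sets $\mathcal I_k\setminus\mathbb R\theta_0$ are constructible and decreasing. By Lemma A.3, it suffices to rule out a vector $\vartheta$ that lies in all of them.

Some $2\times2$ minor of $(\vartheta,\theta_0)$, say in rows $i,j$, is nonzero. Choose $e$ supported on $\{i,j\}$ with $e'\vartheta=0$ and $e'\theta_0=1$. By hypothesis, there is also $l\notin\{i,j\}$ with $\theta_{0l}\ne0$. Apply Lemma B.1 in two dimensions to $\bar f=f_if_j$. The resulting operator $L$ involves only $(x_i,x_j)$ and annihilates $f$. Lemma B.2 gives $L\{g(x'\theta_0)f\}=0$.

Let $X$ be the interior of the support of $x$. Let $X^\circ$ be its open subset of full measure on which every marginal is smooth and positive. Dividing by $f$ on $X^\circ$ yields the distributional equation

$$\sum_{s=1}^rA_s(x_i,x_j)\,g^{(s)}(x'\theta_0)=0,\tag{C.2}$$

where the $A_s$ are smooth and $A_r=a_r$.

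Every point of the open interval $\theta_0'X$ equals $x'\theta_0$ for some $x\in X^\circ$ with $a_r(x_i,x_j)\ne0$, because the excluded points are null in the corresponding hyperplane. Near such an $x$, replace the coordinate $x_l$ by $u=x'\theta_0$ and hold $(x_i,x_j)$ fixed. Then (C.2) is a nontrivial equation for $g(u)$ with constant coefficients. So $g$ agrees almost everywhere with an exponential polynomial near every point of $\theta_0'X$. By analytic continuation, it is one exponential polynomial on the whole interval.

For almost every $(x_i,x_j)$ in the support, it follows that $\sum_sA_s(x_i,x_j)g^{(s)}(u)=0$ for all real $u$. The same equation holds for every complex linear combination of derivatives of $g$. Since $g$ is not constant, these combinations include either $u$ or $e^{zu}$ for some complex $z\ne0$. Accordingly, one of

$$\sum_{s=1}^rs\,a_sD^{s-1},\qquad z^{-1}\sum_{s=1}^ra_s\{(D+z)^s-D^s\}$$

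annihilates $\bar f$ almost everywhere. Its real part is an $e$-operator of order $r-1$ with leading coefficient $ra_r$. This contradicts the minimality of $r$. ∎

**Proof of Theorem 4.1.** (1) Let $\xi_n=\widehat b-\widehat\Gamma(\theta_0)c^*$ and $\widehat r=\widehat b-\widehat\Gamma(\widehat\theta)\widehat c$. The product of $w$ and any polynomial is bounded. Hence $\sqrt n\xi_n\to\mathcal N(0,\Psi)$ in distribution, and $\widehat\Gamma-\Gamma$ is a polynomial in $\vartheta$ with $O_P(n^{-1/2})$ coefficients. By (2.4),

$$\|\widehat r\|^2+\lambda_n\|\widehat c\|^2\le\|\xi_n\|^2+\lambda_n\|c^*\|^2.$$

Thus $\widehat r=o_P(1)$ and $\|\widehat c\|\le\|c^*\|+o_P(1)$. The function

$$\|b_k-\Gamma(\vartheta)c\|+(\|c\|-\|c^*\|)_+$$

is therefore $o_P(1)$ at $(\widehat\theta,\widehat c)$. It is continuous and coercive on $\Theta\times\mathbb R^\ell$. By identification and uniqueness of the minimum norm solution, its only zero is $(\theta_0,c^*)$. So $(\widehat\theta,\widehat c)\to(\theta_0,c^*)$ in probability.

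(2) Choose columns $\Gamma_S$ of $\Gamma$ that form a basis of $M=\mathcal M_k(\theta_0)$ at $\theta_0$. By regularity, they form a basis of $\mathcal M_k(\vartheta)$ for $\vartheta$ near $\theta_0$. For any polynomial $G$, we can thus write $b_k(G(x'\vartheta))=\Gamma_S(\vartheta)\kappa_G(\vartheta)$ with $\kappa_G$ smooth. Differentiating in a direction $\eta\perp\theta_0$ and projecting gives

$$P\,b_k\big(\dot G(x'\theta_0)\,x'\eta\big)=P\{\partial_\eta\Gamma_S(\theta_0)\}\kappa_G(\theta_0).\tag{C.3}$$

The right side depends on $G$ only through $b=b_k(G(x'\theta_0))$. It defines a linear map $b\mapsto T_\eta b$ on $M$, which is also linear in $\eta$.

For $\eta\ne0$ and nonzero $G\in\mathcal U$, the polynomial $\dot G(x'\theta_0)x'\eta$ has degree at most $d$ and is not a function of $x'\theta_0$. By Proposition 3.1, (C.3) is nonzero, so $T_\eta$ has rank at least $d$. Apply Lemma A.4 to the kernels of $T_\eta$ over unit vectors $\eta\perp\theta_0$. For generic links, $PJa=T_{Ua}b_k\ne0$ for all $a\ne0$. Then $J'PJ$ is nonsingular and $B=(J,\Gamma_S(\theta_0))$ has full column rank. Multiplying the nondegeneracy polynomial by that of Theorem 3.2 ensures identification as well.

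Write $\widehat\theta=(\theta_0+U\widehat a)/\|\theta_0+U\widehat a\|$. Near $\theta_0$ we have $\Gamma=\Gamma_SC$ with $C$ smooth. Put $\widehat\kappa=C(\widehat\theta)\widehat c$, which converges to $\kappa^*=C(\theta_0)c^*$. Then

$$\Gamma(\widehat\theta)\widehat c-b_k=\{\Gamma_S(\widehat\theta)-\Gamma_S(\theta_0)\}\widehat\kappa+\Gamma_S(\theta_0)(\widehat\kappa-\kappa^*).$$

By (C.3), the first term equals $\{J+o_P(1)\}\widehat a$ plus a vector in $M$. The right side is thus $\{B+o_P(1)\}\widehat\delta$, for a vector $\widehat\delta$ whose first block is $\widehat a$. Consistency and the polynomial form of $\widehat\Gamma-\Gamma$ now give

$$\widehat r=\xi_n-\{B+o_P(1)\}\widehat\delta+o_P(n^{-1/2}).$$

The first-order conditions for $a$ and for the entries of $c$ in $S$ are

$$\{B+o_P(1)\}'\widehat r=O_P(\lambda_n)=o_P(n^{-1/2}).$$

Therefore $\widehat\delta=(B'B)^{-1}B'\xi_n+o_P(n^{-1/2})$. Partitioned inversion gives $\widehat a=(J'PJ)^{-1}J'P\xi_n+o_P(n^{-1/2})$. The result follows from $\widehat\theta-\theta_0=U\widehat a+O(\|\widehat a\|^2)$. ∎

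**Proof of Proposition 5.1.** Write $f=\sum_{l=1}^me^{Q_l}$ with $Q_l$ quadratic, and put $N=m(m+1)/2$. If $\deg q<k$, then $\int qe^{tx'\vartheta}f$ has the form in Lemma A.5 with $s=k-1$. It vanishes identically once its first $m(k-1)+N$ Taylor coefficients vanish. This gives $\ell_0(k)$.

Now let $\deg\psi\le d$, $e\perp\vartheta$ and $D\psi\not\equiv0$. Number the components so that $DQ_1,\dots,DQ_R$ are the distinct affine functions among the $DQ_l$. We have $D^se^{Q_l}=P_{sl}e^{Q_l}$, where $P_{sl}$ has degree at most $s$ and depends only on $DQ_l$. Define

$$L\chi=\det\big(D^s\chi,\ P_{s1},\dots,P_{sR}\big)_{s=0}^R.$$

This operator annihilates every $e^{Q_l}$, and its coefficient of $D^s$ has degree at most $N-s$.

On a generic line parallel to $e$, $\psi$ is not constant, $Q_1,\dots,Q_R$ are distinct modulo constants, and $f$ is a positive combination of $e^{Q_1},\dots,e^{Q_R}$. On that line the analytic functions $\psi f,e^{Q_1},\dots,e^{Q_R}$ are linearly independent. Their Wronskian is not identically zero, so $L(\psi f)\not\equiv0$.

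The function $L(\psi f)$ is a combination of the $e^{Q_l}$ with polynomial coefficients of degree at most $N+d$. Choose $\omega$ such that $F(t)=\int e^{t\omega'x}L(\psi f)$ is not identically zero. By Lemma A.5, $F^{(\nu)}(0)\ne0$ for some $\nu<m(N+d)+N$. The polynomial $q=L^*(\omega'x)^\nu$ then satisfies

$$\int q\psi f\ne0,\qquad\deg q\le\nu+N<md+(m+2)N.$$

By Lemmas B.2 and A.2, $b_k(\psi)\notin\mathcal M_k(\vartheta)$ for every $k\ge md+(m+2)N$. ∎
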